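\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\prob}{\mathbf{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ha}{\hat\alpha}
\newcommand{\hb}{\hat\beta}
\newcommand{\one}{\mathbf{1}}

\title{No-regret learning of label tree models without knowing the tree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hierarchical softmax (HSM) and probabilistic label trees (PLTs) are easy to train on a given tree, but with linear node classifiers they have no regret only if that tree fits the data. We study the computational cost of not knowing the tree. We show that a single online algorithm learns every such model, for any tree and any feature distribution. With $m$ labels, $O(\log m)$ labels per example and polynomially bounded weights, it reaches precision@$k$ regret $1/\mathrm{poly}(m)$ in time $m^{O(\log m)}$. For HSM with weights of norm $O(\log m)$ the time is polynomial. We then prove that the quasi-polynomial bound is nearly optimal, even for binary trees of logarithmic depth and learners that may output any predictor. Statistical query learners have complexity $m^{\Omega(\log m/\log\log m)}$, and all learners need time $m^{(\log m)^{1-o(1)}}$ under the conjectured hardness of learning parity with noise. Our algorithm does not output a tree, and we show that finding even an approximately optimal one is NP-hard.
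\end{abstract}

\section{Introduction}

Document tagging, recommendation and language modeling all require choosing a few labels from a very large set. A common approach places the $m$ labels at the leaves of a tree and writes the probability of a label as a product of logistic models along its path. This gives \emph{hierarchical softmax} (HSM) for multi-class problems \citep{MB05} and \emph{probabilistic label trees} (PLTs) for multi-label problems \citep{Jas16}.

\citet{Wyd18} proved that a PLT has zero regret for precision@$k$ whenever its node classifiers have zero regret. With linear classifiers this condition depends on the tree, and they name learning the tree structure as an open problem. The question arises already in its most basic form. Suppose that \emph{some} tree with linear nodes describes the data exactly. How much computation does it take to predict as well as that tree? There are $m^{\Theta(m)}$ trees, and dynamic programming over sets of labels takes time $2^{\Theta(m)}$. Treating labels separately does not obviously help, since the probability of one label is a soft intersection of many halfspaces.

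In this paper we give nearly matching bounds for the sparse label vectors typical of extreme classification. Let $s$ bound the number of labels per example, $B$ the norm of the node weights, and $\epsilon$ the target regret.

First, we show that searching for the tree is intractable. Even if a balanced tree classifies multi-class data perfectly, it is NP-hard to find a tree whose training loss is below a fixed constant (Proposition~\ref{prop:np}).

Second, we show that the search can be avoided. One algorithm competes with all trees simultaneously, in time
\[
m^{O(s)}\cdot\min\bigl\{e^{O(B)},\,(1+B)^{O(\log(m/\epsilon))}\bigr\}\cdot\mathrm{poly}(d,1/\epsilon),
\]
where $d$ is the number of features (Theorem~\ref{thm:upper} and Corollary~\ref{cor:batch}). No assumption is made on the feature distribution, on the depth, or on identifiability of the tree. The guarantee also holds online and for misspecified models.

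Third, we show that the exponent must grow with $s$. For $s$ up to order $\log m/\log\log m$, we construct distributions described exactly by a binary PLT of depth $O(\log m)$ on which statistical query learners have complexity $m^{\Omega(s)}$. Any other learner for them yields an algorithm for noisy parities on $\Theta(s\log m)$ bits (Theorem~\ref{thm:lower}). Given the tree, logistic regression learns the same distributions in polynomial time.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:problem} fixes the setting. Sections~\ref{sec:np}--\ref{sec:lower} present the three results. The longer proofs are in the appendices.

\section{Related work}
\label{sec:related}

Regret bounds for label trees are due to \citet{Bey09}, \citet{Jas16}, \citet{Wyd18} and \citet{Jas20}. They hold for a given tree and are stated in terms of the regrets of its nodes. In practice the tree is built by clustering \citep{BWG10,Pra18} or by optimizing one split at a time \citep{CL15,Jer17}. The guarantees for the latter methods rest on a weak hypothesis assumption and require a good split to be found at every node. \citet{Bus19} show that minimizing the \emph{computational} cost of a PLT is NP-hard. Their objective does not involve the features.

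The closest positive result is that of \citet{DSS12}. They show that linear multi-class predictors essentially contain all trees of hard linear splits, so linear programming handles noise-free multi-class data. This argument covers neither probabilistic nodes nor multi-label data. We are not aware of an earlier subexponential, distribution-free algorithm for these models with an unknown tree and polynomially large weights, nor of a lower bound that applies to arbitrary predictors.

Our algorithm uses known machinery. It is an instance of defensive forecasting \citep{VTS05} in the high-dimensional form of \citet{FP26}, which solves an expected variational inequality \citep{Zha25} in each round. On features we use the kernel of \citet{SSS11}. Testing a forecast against polynomials in the forecast itself is the low-degree multicalibration of \citet{GKSZ22}, and \citet{GHR24} use such tests to handle all subsets of labels at once. Our contribution is to show that tests of degree two in the forecast force it to agree with every label tree that fits the data.

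The lower bound also borrows several devices: one-hot encodings of local functions \citep{DV21}, the weak correlation between parities and disjunctions \citep[see][]{FK15}, moment matching by Gaussian quadrature \citep{DKS17}, and the Fourier argument for statistical queries \citep{Blu94}. The new part is a construction that hides the tree while keeping every node exactly logistic.

\section{Problem statement}
\label{sec:problem}

Instances $x$ lie in the unit ball of $\mathbb{R}^d$, with any bias term included among the features. Label vectors lie in
\[
\mathcal{Y}_s=\{y\in\{0,1\}^m:\|y\|_1\le s\},\qquad M=|\mathcal{Y}_s|\le (m+1)^s .
\]
Let $\eta_j(x)=\prob(y_j=1\mid x)$. The conditional precision@$k$ regret $\reg_{p@k}(x)$ is the mean of the $k$ largest values $\eta_j(x)$ minus their mean over the $k$ predicted labels. If we predict the top $k$ labels according to estimates $\hat\eta_j$, then by Theorem~2 of \citet{Wyd18}, for every $k$,
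\begin{equation}
\reg_{p@k}(x)\le 2\max_j|\eta_j(x)-\hat\eta_j(x)| .
\label{eq:patk}
\end{equation}

A \emph{label tree} has one leaf per label and at least two children per internal node, hence fewer than $2m$ nodes. Its depth is the largest number of nodes on a path from the root. A node $v$ \emph{fires}, written $z_v=1$, if some label in its subtree is positive. We write $\pa(v)$ for the parent of $v$, and put $z_{\pa(v)}=1$ for the root. An example is \emph{used} at $v$ if $z_{\pa(v)}=1$.

A \emph{linear PLT} has a score $f_v(x)=\ip{w_v}{x}$ at each node and models
\begin{equation}
\prob(z_v=1\mid z_{\pa(v)}=1,x)=\sigma(f_v(x)),\qquad \sigma(f)=1/(1+e^{-f}).
\label{eq:model}
\end{equation}
As in \citet{Wyd18}, a node may instead use the constant prediction $1$. The PLT \emph{realizes} a distribution if \eqref{eq:model} holds at all nodes. HSM is the special case of a binary tree with exactly one label per example, a constant root, and opposite weights at siblings.

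We measure misspecification by the exponential loss. Put
\[
\alpha_v=\prob(z_v=1\mid x),\qquad \beta_v=\prob(z_v=0,\,z_{\pa(v)}=1\mid x).
\]
The conditional regret of node $v$, weighted by the probability that the node is used, is
\[
\rho_v=\alpha_ve^{-f_v(x)/2}+\beta_ve^{f_v(x)/2}-2\sqrt{\alpha_v\beta_v}.
\]
For a constant node, $\rho_v=0$ if $\beta_v=0$ and $\rho_v=\infty$ otherwise. The sum $\rho=\sum_v\rho_v$ is the excess training loss of the PLT at $x$. It vanishes when the PLT realizes the distribution.

Let $\mathcal{T}(B,D,c)$ be the set of all linear PLTs with $\|w_v\|_2\le B$ and depth at most $D$ in which each $y\in\mathcal{Y}_s$ is used at no more than $c$ nodes. Every tree satisfies the last two conditions with $D=m$ and $c=2m$. For binary trees one can take $c=1+2sD$.

\section{Hardness of finding the tree}
\label{sec:np}

The direct approach is to minimize the training loss over both the tree and the weights. It fails already for noise-free multi-class data. We say that a PLT \emph{errs} on an example if $(2z_v-1)f_v(x)\le0$ at some node where the example is used. Such an example contributes at least $\log 2$ to the logistic training loss and at least $1$ to the exponential one.

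\begin{proposition}
\label{prop:np}
There is a constant $\kappa>0$ for which it is NP-hard to distinguish the following cases for a multi-class training set.
\begin{enumerate}
\item[(a)] A binary PLT of depth $O(\log m)$ with $\|w_v\|_2=O(\sqrt m)$ has $(2z_v-1)f_v(x)\ge1$ whenever an example is used at $v$.
\item[(b)] Every linear PLT, of any depth and arity, errs on at least a fraction $\kappa$ of the examples.
\end{enumerate}
\end{proposition}

\begin{proof}
Take a 3CNF formula on $n$ variables in which every clause has three distinct variables and every variable occurs five times. For some $\kappa_0>0$ it is NP-hard to decide whether it is satisfiable or every assignment violates at least a fraction $\kappa_0$ of its $5n/3$ clauses \citep{Fei98}.

The labels are the variables and two symbols $\mathsf T,\mathsf F$. We create \emph{blocks} $(P,Q)$ of disjoint label sets. Each variable $j$ gives the block $(\{\mathsf T,\mathsf F\},\{j\})$. Each clause gives the block in which $P$ consists of $\mathsf T$ and the negated variables, and $Q$ of $\mathsf F$ and the remaining ones. Every block has its own example for each label in $P\cup Q$, so there are at most $12n$ examples.

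Let $\mathcal S$ be the space of real functions on the examples whose averages over $P$ and over $Q$ agree in every block. The feature vector of an example is the orthogonal projection of its indicator onto $\mathcal S$. Linear scores are then exactly the members of $\mathcal S$. Within a block, the sign pattern that separates $P$ from $Q$ and its negation are impossible. In any other sign pattern the terms of the linear constraint take both signs, so the pattern is attained by values of magnitude between $1$ and an absolute constant.

Given a satisfying assignment, split the root into $\mathsf T$ with the true variables and $\mathsf F$ with the false ones, and complete both sides to balanced trees. The root takes the score $1\in\mathcal S$. No block is split into $P$ and $Q$, so both children of the root have suitable scores. At each deeper node, every block has an unused example, labeled $\mathsf T$ or $\mathsf F$. We give the used examples scores $\pm1$ and let the unused one satisfy the constraint. This is case (a).

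In the other case, consider any PLT. Let $u$ be the lowest common ancestor of $\mathsf T$ and $\mathsf F$, and let $n'$ variables lie outside its subtree. For such a variable $j$, consider the highest node above or equal to $u$ whose subtree omits $j$. It must separate $\{\mathsf T,\mathsf F\}$ from $\{j\}$, so there is an error in the block of $j$. Now let $v$ be the child of $u$ containing $\mathsf T$, and call a variable true if it lies under $v$. For each violated clause whose variables all lie under $u$, node $v$ must separate $P$ from $Q$. The number of errors is therefore at least $n'+\max\{0,5\kappa_0n/3-5n'\}\ge\kappa_0n/3$. This is case (b) with $\kappa=\kappa_0/36$.
\end{proof}

\section{Learning without the tree}
\label{sec:upper}

We now ask only for accurate predictions, and we work online. In round $t=1,\dots,n$ an adversary, who sees the past, chooses an instance $x_t$ and a distribution $\prob_t$ on $\mathcal Y_s$ with marginals $\eta_{t,j}$. The learner sees $x_t$, outputs estimates $\hat\eta_{t,j}$, and then sees $y_t\sim\prob_t$.

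A \emph{forecast} is a probability vector $p\in\mathbb R^{\mathcal Y_s}$, and $e_y$ denotes the point mass at $y$. Put $J=8n$. In round $t$ the algorithm computes forecasts $p_{t,1},\dots,p_{t,J}$ as follows.

\begin{enumerate}
\item Define
\[
G_t(p)=\frac1J\sum_{t'<t}\sum_{i=1}^J\frac{\ip{p_{t',i}}{p}^2}{2-\ip{x_{t'}}{x_t}}\,\bigl(e_{y_{t'}}-p_{t',i}\bigr).
\]
\item Let $p_{t,1}$ be uniform, and let $p_{t,i+1}$ be the Euclidean projection of $p_{t,i}+G_t(p_{t,i})/(4n)$ onto the simplex.
\item Output the label marginals of $\frac1J\sum_ip_{t,i}$.
\end{enumerate}

This takes $\mathrm{poly}(n,M,d)$ arithmetic operations. It uses no tree and does not need to know $B$, $D$ or $c$. Let
\[
\Lambda_r(B)=\sum_{i=0}^r B^i/i!\;\le\;\min\{e^B,(1+B)^r\}.
\]

\begin{theorem}
\label{thm:upper}
For every adversary, all $B,D,c$, and every odd $r\ge1$,
\[
\E\Bigl[\frac1n\sum_{t=1}^n\max_j|\eta_{t,j}-\hat\eta_{t,j}|^4\Bigr]
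\le 4D\,\E\Bigl[\inf_{\mathcal T(B,D,c)}\frac1n\sum_{t=1}^n\rho^{(t)}\Bigr]
+4Dc\,e^{-r/5}+\frac{6DmM^{3/2}\Lambda_r(B)}{\sqrt n},
\]
where $\rho^{(t)}$ is the excess training loss of a PLT at $x_t$ under $\prob_t$.
\end{theorem}

The infimum selects the best tree and weights in hindsight. The proof is in Appendix~\ref{app:upper}, and its idea is the following. Fix a node of any tree, and let $\ha,\hb$ be the probabilities that a forecast assigns to the two events defining $\alpha,\beta$. The forecast has the right odds at this node when $\Delta=\alpha\hb-\beta\ha$ is zero. If $\alpha/\beta=e^f$, then $\hb e^{f/2}-\ha e^{-f/2}$ has the sign of $\Delta$, so multiplying by it prevents errors from canceling across rounds. The product is quadratic in the forecast, whichever of the exponentially many label sets lies below the node. We then replace the exponential by a Taylor polynomial of odd, logarithmic degree. For large scores this is a very poor approximation, but the resulting error either has a favorable sign or is multiplied by an exponentially small probability. Hence the degree does not depend on $B$.

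\begin{corollary}
\label{cor:batch}
Let the examples be i.i.d., and let $\rho^*$ be the infimum of $\E_x\rho$ over $\mathcal T(B,D,c)$. For $0<\epsilon\le1/2$, with time and sample size
\[
m^{O(s)}\cdot\min\bigl\{e^{O(B)},(1+B)^{O(\log(Dc/\epsilon))}\bigr\}\cdot\mathrm{poly}(d,1/\epsilon),
\]
the predictor of a uniformly random round satisfies, for every $k$,
\[
\E\,\reg_{p@k}\le 2(4D\rho^*)^{1/4}+\epsilon .
\]
\end{corollary}

When some tree realizes the distribution we have $\rho^*=0$, and three cases deserve mention.
\begin{itemize}
\item For constant $s$, in particular for HSM, and $B=O(\log(m/\epsilon))$, the time is polynomial at any depth.
\item For $s=O(\log m)$ and $d,B,1/\epsilon\le\mathrm{poly}(m)$, the time is $m^{O(\log m)}$ at any depth.
\item For binary trees of depth $O(\log m)$ and $d,B\le\mathrm{poly}(m)$, the time is $m^{O(s+\log(1/\epsilon)+\log\log m)}$.
\end{itemize}

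\section{Near-optimality of the running time}
\label{sec:lower}

Our algorithm models the joint distribution of the labels although only their marginals are needed. One may suspect that the factor $m^{O(s)}$ is therefore wasteful. We show that an exponent growing with $s$ is necessary.

In \emph{learning parity with noise}, $\mathrm{LPN}_N$, one must distinguish two sources of independent pairs $(a,b)\in\mathbb F_2^N\times\mathbb F_2$. The first is uniform. In the second, $a$ is uniform and $b=\ip ua$ with probability $3/4$, for a fixed, uniformly random secret $u$. The best known running time is $2^{O(N/\log N)}$ \citep{BKW03}. A \emph{statistical query} learner with tolerance $\theta$ sees the data only through expectations of $[-1,1]$-valued functions, each with an adversarial error of at most $\theta\le1$ \citep{Kea98}.

\begin{theorem}
\label{thm:lower}
There is a constant $C$ such that the following holds for all integers $\ell,K$ with $2\le K\le\ell/\log\ell$. Put $N=K\ell$. There is a family of distributions with $m=2^{\Theta(\ell)}$, $s=4K+5$ and $d\le m^2$, each realized by a binary linear PLT of depth $O(\log m)$ with $B=O(m^2)$. Suppose that a learner, outputting predictors of any form, has expected precision@$1$ regret at most $K^{-CK}$ on every member of the family.
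\begin{enumerate}
\item[(i)] If it makes $Q\ge1$ statistical queries of tolerance $\theta$, then $Q/\theta^2=\Omega(2^N)$, where $2^N=m^{\Omega(s)}$.
\item[(ii)] If training and one prediction take time $T$, then $\mathrm{LPN}_N$ can be solved with advantage $1/12$ in time $T\cdot\mathrm{poly}(m)$.
\end{enumerate}
\end{theorem}

The required accuracy is at least $1/\mathrm{poly}(m)$. Given the tree, it is reached in polynomial time by solving one convex problem per node and applying Theorems~1 and~2 of \citet{Wyd18}. Without the tree, Corollary~\ref{cor:batch} gives time $m^{O(s\log s+\log\log m)}$. For $s\ge\log\log m$ this matches the exponent in (i) up to a factor $O(\log s)$.

Now take $K=\lfloor\ell/\log\ell\rfloor$. Part (i) gives $m^{\Omega(\log m/\log\log m)}$. By part (ii), a polynomial-time learner would solve $\mathrm{LPN}_N$ in time $2^{O(\sqrt{N\log N})}$. If $\mathrm{LPN}_N$ needs time $2^{N^{1-o(1)}}$, every learner needs time $m^{(\log m)^{1-o(1)}}$, against our upper bound of $m^{O(\log m)}$.

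Appendix~\ref{app:lower} contains the proof. We first find $K+1$ logistic functions whose product depends on the instance only through a secret parity. We place all of them on every path through the upper part of the tree, so that the label marginals reveal only this parity. The individual factors are visible to anyone who can tell when a subtree fails to fire. We hide these events by letting a second secret decide to which subtree each label belongs.

\section{Conclusions}

For sparse label vectors, the cost of not knowing the tree of a linear PLT is quasi-polynomial. One algorithm attains vanishing regret whenever any tree does, and under the conjectured hardness of LPN no algorithm is substantially faster. Under the same assumption, the right label hierarchy gives a superpolynomial computational advantage over every learner that lacks it.

These results concern complexity. Our algorithm is not practical, and it does not retain the fast prediction of a tree. Proposition~\ref{prop:np} excludes efficient search over label trees with linear nodes, but not other fast predictors. Our lower bound needs several labels per example, so it remains open whether HSM with polynomially large weights can be learned in polynomial time. We also do not know the right exponent when $s$ is much larger than $\log m$, or when $s$ grows and $\epsilon$ is constant.

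\begin{thebibliography}{99}

\bibitem[Bengio et~al.(2010)]{BWG10} Bengio, S., Weston, J., and Grangier, D. Label embedding trees for large multi-class tasks. In \emph{NIPS}, 2010.

\bibitem[Beygelzimer et~al.(2009)]{Bey09} Beygelzimer, A., Langford, J., Lifshits, Y., Sorkin, G., and Strehl, A. Conditional probability tree estimation analysis and algorithms. In \emph{UAI}, 2009.

\bibitem[Blum et~al.(1994)]{Blu94} Blum, A., Furst, M., Jackson, J., Kearns, M., Mansour, Y., and Rudich, S. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In \emph{STOC}, 1994.

\bibitem[Blum et~al.(2003)]{BKW03} Blum, A., Kalai, A., and Wasserman, H. Noise-tolerant learning, the parity problem, and the statistical query model. \emph{JACM}, 50(4), 2003.

\bibitem[Busa-Fekete et~al.(2019)]{Bus19} Busa-Fekete, R., Dembczy\'nski, K., Golovnev, A., Jasinska, K., Kuznetsov, M., Sviridenko, M., and Xu, C. On the computational complexity of the probabilistic label tree algorithms. arXiv:1906.00294, 2019.

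\bibitem[Choromanska and Langford(2015)]{CL15} Choromanska, A. and Langford, J. Logarithmic time online multiclass prediction. In \emph{NIPS}, 2015.

\bibitem[Daniely et~al.(2012)]{DSS12} Daniely, A., Sabato, S., and Shalev-Shwartz, S. Multiclass learning approaches: A theoretical comparison with implications. In \emph{NIPS}, 2012.

\bibitem[Daniely and Vardi(2021)]{DV21} Daniely, A. and Vardi, G. From local pseudorandom generators to hardness of learning. In \emph{COLT}, 2021.

\bibitem[Diakonikolas et~al.(2017)]{DKS17} Diakonikolas, I., Kane, D., and Stewart, A. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In \emph{FOCS}, 2017.

\bibitem[Farina and Perdomo(2026)]{FP26} Farina, G. and Perdomo, J.~C. Defensive generation. arXiv:2602.21390, 2026.

\bibitem[Feige(1998)]{Fei98} Feige, U. A threshold of $\ln n$ for approximating set cover. \emph{JACM}, 45(4), 1998.

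\bibitem[Feldman and Kothari(2015)]{FK15} Feldman, V. and Kothari, P. Agnostic learning of disjunctions on symmetric distributions. \emph{JMLR}, 16, 2015.

\bibitem[Gopalan et~al.(2022)]{GKSZ22} Gopalan, P., Kim, M., Singhal, M., and Zhao, S. Low-degree multicalibration. In \emph{COLT}, 2022.

\bibitem[Gopalan et~al.(2024)]{GHR24} Gopalan, P., Hu, L., and Rothblum, G. On computationally efficient multi-class calibration. arXiv:2402.07821, 2024.

\bibitem[Jasinska et~al.(2016)]{Jas16} Jasinska, K., Dembczy\'nski, K., Busa-Fekete, R., Pfannschmidt, K., Klerx, T., and H\"ullermeier, E. Extreme F-measure maximization using sparse probability estimates. In \emph{ICML}, 2016.

\bibitem[Jasinska-Kobus et~al.(2020)]{Jas20} Jasinska-Kobus, K., Wydmuch, M., Dembczy\'nski, K., Kuznetsov, M., and Busa-Fekete, R. Probabilistic label trees for extreme multi-label classification. arXiv:2009.11218, 2020.

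\bibitem[Jernite et~al.(2017)]{Jer17} Jernite, Y., Choromanska, A., and Sontag, D. Simultaneous learning of trees and representations for extreme classification and density estimation. In \emph{ICML}, 2017.

\bibitem[Kearns(1998)]{Kea98} Kearns, M. Efficient noise-tolerant learning from statistical queries. \emph{JACM}, 45(6), 1998.

\bibitem[Morin and Bengio(2005)]{MB05} Morin, F. and Bengio, Y. Hierarchical probabilistic neural network language model. In \emph{AISTATS}, 2005.

\bibitem[Prabhu et~al.(2018)]{Pra18} Prabhu, Y., Kag, A., Harsola, S., Agrawal, R., and Varma, M. Parabel: Partitioned label trees for extreme classification with application to dynamic search advertising. In \emph{WWW}, 2018.

\bibitem[Shalev-Shwartz et~al.(2011)]{SSS11} Shalev-Shwartz, S., Shamir, O., and Sridharan, K. Learning kernel-based halfspaces with the 0-1 loss. \emph{SIAM J. Comput.}, 40(6), 2011.

\bibitem[Szeg\H{o}(1975)]{Sze75} Szeg\H{o}, G. \emph{Orthogonal Polynomials}. AMS, 4th edition, 1975.

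\bibitem[Vovk et~al.(2005)]{VTS05} Vovk, V., Takemura, A., and Shafer, G. Defensive forecasting. In \emph{AISTATS}, 2005.

\bibitem[Wydmuch et~al.(2018)]{Wyd18} Wydmuch, M., Jasinska, K., Kuznetsov, M., Busa-Fekete, R., and Dembczy\'nski, K. A no-regret generalization of hierarchical softmax to extreme multi-label classification. In \emph{NeurIPS}, 2018. arXiv:1810.11671.

\bibitem[Zhang et~al.(2025)]{Zha25} Zhang, B.~H., Anagnostides, I., Tewolde, E., Berker, R.~E., Farina, G., Conitzer, V., and Sandholm, T. Expected variational inequalities. arXiv:2502.18605, 2025.

\end{thebibliography}

\appendix

\section{Regret against the best tree}
\label{app:upper}

Let $E_r(g)=\sum_{i=0}^rg^i/i!$ with $r$ odd, and put $\xi=e^{-r/5}$. The first lemma concerns one node, with $g$ equal to half its score.

\begin{lemma}
\label{lem:node}
Let $\alpha,\beta,\ha,\hb\ge0$ satisfy $\alpha+\beta\le1$ and $\ha+\hb\le1$, and let $g\in\mathbb R$. Put
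\[
\Delta=\alpha\hb-\beta\ha,\qquad \Psi=\hb E_r(g)-\ha E_r(-g),\qquad \rho=\bigl(\sqrt{\alpha e^{-g}}-\sqrt{\beta e^{g}}\bigr)^2 .
\]
Then $\Delta^2\le\Delta\Psi+4\rho+4\xi(\alpha+\beta)$.
\end{lemma}

\begin{proof}
Exchanging $(\alpha,\ha,g)$ with $(\beta,\hb,-g)$ negates both $\Delta$ and $\Psi$, so we may assume $g\ge0$. Write $U=\alpha e^{-g}$ and $V=\beta e^g$.

\emph{Case 1: $g\le r/5$.} By Taylor's theorem,
\[
|E_r(\pm g)-e^{\pm g}|\le e^{r/5}\frac{(r/5)^{r+1}}{(r+1)!}\le e^{r/5}(e/5)^{r}\le\xi .
\]
Put $X=\hb e^g$, $Y=\ha e^{-g}$ and $Z=\sqrt UX-\sqrt VY$. Then $\Delta=UX-VY$, and expanding gives
\[
\Delta(X-Y)=Z^2-\rho\,\ha\hb,\qquad \Delta=\sqrt U\,Z+\sqrt V\,Y(\sqrt U-\sqrt V).
\]
Since $U+VY^2=(\alpha+\beta\ha^2)e^{-g}\le1$, the Cauchy--Schwarz inequality yields
\[
\Delta^2\le Z^2+\rho\le\Delta(X-Y)+2\rho .
\]
The claim follows from $|\Psi-(X-Y)|\le\xi$ and $|\Delta|\le\alpha+\beta$.

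\emph{Case 2: $g>r/5$ and $\Delta\ge0$.} We have $E_r(g)\ge1$. As $r$ is odd, the Taylor remainder is nonnegative, so $E_r(-g)\le e^{-g}\le\xi$. Hence $\Psi\ge\hb-\xi\ge\Delta-\xi$ and $\Delta\Psi\ge\Delta^2-\xi\alpha$.

\emph{Case 3: $g>r/5$ and $\Delta<0$.} Here $|\Delta|\le\beta$ and $|\Psi|\le e^g$, so $\Delta^2-\Delta\Psi\le2V$. From $\sqrt V\le\sqrt\rho+\sqrt U$ we get $2V\le4\rho+4U\le4\rho+4\xi\alpha$.
\end{proof}

For a true distribution and a forecast $p$, let $\Delta_v$ be the value of $\Delta$ at node $v$. The next lemma passes from nodes to labels.

\begin{lemma}
\label{lem:path}
In a tree of depth at most $D$, $\;\max_j|\eta_j-p(y_j=1)|^4\le D\sum_v\Delta_v^2$.
\end{lemma}

\begin{proof}
Let $v_1,\dots,v_h$ be the path from the root to label $j$. Let $a_i$ and $b_i$ be the true and forecast probabilities that $v_i$ fires, with $a_0=b_0=1$. Both sequences are nonincreasing, and $\Delta_{v_i}=a_ib_{i-1}-a_{i-1}b_i$. By symmetry assume $b_h\ge a_h$ and $b_h>0$, the case $a_h=b_h=0$ being trivial. Then
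\[
\frac{a_h}{b_h}-1=\sum_{i=1}^h\frac{\Delta_{v_i}}{b_ib_{i-1}},
\qquad\text{so}\qquad
(a_h-b_h)^2\le b_h|a_h-b_h|\le\sum_i|\Delta_{v_i}| .
\]
Square this and apply the Cauchy--Schwarz inequality.
\end{proof}

Let $\phi(x)=(2^{-(i+1)/2}x^{\otimes i})_{i\ge0}$, so that $\ip{\phi(x)}{\phi(x')}=1/(2-\ip x{x'})$ and $\|\phi(x)\|\le1$. All norms below are Hilbert norms. Define
\[
\bar S=\frac1J\sum_{t=1}^n\sum_{i=1}^J(\prob_t-p_{t,i})\otimes p_{t,i}\otimes p_{t,i}\otimes\phi(x_t).
\]
The following is the usual guarantee of defensive forecasting, which we prove for completeness.

\begin{lemma}
\label{lem:df}
$\E\|\bar S\|\le3\sqrt n$.
\end{lemma}

\begin{proof}
Let $S_t$ be the same sum over the first $t$ rounds, with each distribution $\prob_{t'}$ replaced by the observed $e_{y_{t'}}$. For every vector $q$ we have $\ip{G_t(p)}{q}=\ip{S_{t-1}}{q\otimes p\otimes p\otimes\phi(x_t)}$.

We show $\|S_t\|^2\le4t$ by induction. The hypothesis gives $\|G_t(p)\|^2\le4n$ on the simplex. Projection does not increase the distance to $e_{y_t}$. Expanding $\|p_{t,i+1}-e_{y_t}\|^2$ and summing over $i$, with step size $h=1/(4n)$, we obtain
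\[
\sum_{i=1}^J\ip{G_t(p_{t,i})}{e_{y_t}-p_{t,i}}\le\frac{2}{2h}+\frac h2\cdot J\cdot4n=J .
\]
Thus $\ip{S_{t-1}}{S_t-S_{t-1}}\le1$. Also $\|S_t-S_{t-1}\|^2\le2$, which completes the induction.

Finally, $S_n-\bar S$ is a sum of $n$ martingale differences, each of second moment at most $\E\|e_{y_t}-\prob_t\|^2\le1$. Hence $\E\|S_n-\bar S\|\le\sqrt n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix a run of the algorithm, a PLT in $\mathcal T(B,D,c)$, and a node $v$. Let $\one_+,\one_-\in\mathbb R^{\mathcal Y_s}$ be the indicators of the disjoint events $\{z_v=1\}$ and $\{z_v=0,z_{\pa(v)}=1\}$. We have $E_r(\pm f_v(x)/2)=\ip{\phi_\pm}{\phi(x)}$, where
\[
\phi_\pm=\bigl(2^{(i+1)/2}(\pm w_v/2)^{\otimes i}/i!\bigr)_{i\le r},\qquad\|\phi_\pm\|\le\sqrt2\,\Lambda_r(B).
\]
Define
\[
\Theta_v=(\one_+\otimes\one_--\one_-\otimes\one_+)\otimes(\one_-\otimes\phi_+-\one_+\otimes\phi_-).
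\]
The two factors have squared norms at most $M^2/2$ and $2M\Lambda_r(B)^2$, so $\|\Theta_v\|\le M^{3/2}\Lambda_r(B)$. Since $(\alpha-\ha)\hb-(\beta-\hb)\ha=\Delta$,
\[
\ip{\Theta_v}{(\prob_t-p)\otimes p\otimes p\otimes\phi(x_t)}=\Delta_v\Psi_v ,
\]
with $\Psi_v$ as in Lemma~\ref{lem:node} for $g=f_v(x_t)/2$.

For a constant node take $\phi_+=(\sqrt2,0,\dots)$ and $\phi_-=0$, so that $\Psi_v=\hb$. The conclusion of Lemma~\ref{lem:node} still holds: either $\rho_v=\infty$, or $\beta=0$ and $0\le\Delta_v\le\hb$.

Now sum Lemma~\ref{lem:node} over the fewer than $2m$ nodes, using $\sum_v(\alpha_v+\beta_v)\le c$, and average over all forecasts $p_{t,i}$:
\[
\frac1{nJ}\sum_{t,i}\sum_v\Delta_v^2\le\frac4n\sum_t\rho^{(t)}+4c\,\xi+\frac{2mM^{3/2}\Lambda_r(B)\|\bar S\|}{n}.
\]
By Lemma~\ref{lem:path} and convexity, $D$ times the left side bounds $\frac1n\sum_t\max_j|\eta_{t,j}-\hat\eta_{t,j}|^4$. This holds in every run for all PLTs in the class. Take the infimum over them, then the expectation, and apply Lemma~\ref{lem:df}.
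\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:batch}]
Take the least odd $r\ge5\log(128Dc/\epsilon^4)$ and $n=\lceil(192DmM^{3/2}\Lambda_r(B)/\epsilon^4)^2\rceil$. The bound of Theorem~\ref{thm:upper} is then at most $4D\rho^*+(\epsilon/2)^4$. The instance $x_t$ is independent of the earlier rounds, so the left side is the expected fourth power of the maximal error of a random round's predictor on a fresh instance. Jensen's inequality and \eqref{eq:patk} finish the proof.
\end{proof}

\section{A label tree hidden by noisy parities}
\label{app:lower}

We prove Theorem~\ref{thm:lower}. Put $L=K+1$. For $\tau\in\{0,\dots,K\}$, let $\nu(\tau)=1/4$ if $\tau$ is even and $\nu(\tau)=3/4$ if $\tau$ is odd.

\subsection{A product of logistic functions that depends only on parity}

\begin{lemma}
\label{lem:product}
There are numbers $H\le100^{-K}$, $\gamma=H^2$ and $c_1,\dots,c_L$, all at least $K^{-O(K)}$ and with $\sum_lc_l=1$, and quadratic polynomials $f_1,\dots,f_L$ with coefficients $O(K\log K)$, such that the functions
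\[
W_0=1,\qquad W_l(\tau)=\frac1{1-\gamma\nu(\tau)}\prod_{i=1}^l\sigma(f_i(\tau))\quad(1\le l\le L)
\]
satisfy, for all $\tau\in\{0,\dots,K\}$ and $1\le l\le L$,
\[
W_L(\tau)=e^{-H},\qquad \tfrac12Hc_l\le W_{l-1}(\tau)-W_l(\tau)\le\tfrac32Hc_l .
\]
All these quantities can be computed to $n$ bits in time $\mathrm{poly}(K,n)$.
\end{lemma}

\begin{proof}
Let $g_l$ and $c_l$ be the nodes and weights of the $L$-point Gaussian quadrature for the standard normal law. We use the following classical facts \citep{Sze75}. The rule is exact up to degree $2K+1$, its nodes satisfy $|g_l|\le2\sqrt L\le2K$, and its weights sum to one and equal $c_l=L!/\prod_{i\ne l}(g_l-g_i)^2$. Consequently $c_l\ge(4K)^{-2K}$ and $\prod_{i\ne l}|g_l-g_i|\ge1$.

Let $\delta=K^{-C_0}$ for a large constant $C_0$, so that $2K^2\delta\le1/100$. Consider the $L\times L$ matrix
\[
A_{\tau l}=\exp(\delta g_l\tau-\delta^2\tau^2/2)\in[0.98,1.02].
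\]
For standard normal $Z$ we have $\E e^{\delta\tau Z}=e^{\delta^2\tau^2/2}$. The quadrature reproduces the power series of this expectation up to degree $2K+1$. Writing $\mathbf c=(c_l)$, we get
\[
\|A\mathbf c-\one\|_\infty\le\sum_{i\ge2K+2}2(2K^2\delta)^i\le4(2K^2\delta)^{2K+2}.
\]
Up to row factors in $[1/2,1]$, the matrix $A$ is the Vandermonde matrix of the points $e^{\delta g_l}\in[1/2,2]$. The rows of the inverse Vandermonde matrix are the coefficient vectors of the Lagrange polynomials. Their numerators have coefficients of total magnitude at most $3^K$, and their denominators have magnitude at least $(\delta/2)^K$. Hence
\[
\|A^{-1}\|_{\infty\to\infty}\le\Gamma:=2(6/\delta)^K .
\]
Put $\varrho=(4K)^{-2K}/20$. Our bound on $\Gamma\|A\mathbf c-\one\|_\infty$ is $\delta^{K+2}K^{O(K)}$, so we can fix $C_0$ to make it at most $\varrho/2$ for all $K\ge2$. Set $H=\varrho/(8\Gamma)$ and $\gamma=H^2$.

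On the cube $\|\mathbf h-\mathbf c\|_\infty\le\varrho$ define
\[
\Phi(\mathbf h)=A^{-1}\Bigl(\one-\frac{\log(1-\gamma\nu)}H+R(\mathbf h)\Bigr),\qquad
R_\tau(\mathbf h)=\sum_l\frac{Hh_lA_{\tau l}-\log(1+Hh_lA_{\tau l})}H .
\]
On this cube $h_l/c_l\in[0.95,1.05]$, so $0\le R_\tau\le2H$ and $\|\nabla R_\tau\|_1\le2H$. Also $|\log(1-\gamma\nu)|/H\le2H$. Thus $\|\Phi(\mathbf h)-\mathbf c\|_\infty\le\varrho/2+4\Gamma H=\varrho$, and $\Phi$ has Lipschitz constant at most $2\Gamma H<1/2$. Its fixed point $\mathbf h$, which iteration computes efficiently, satisfies
\[
\sum_l\log(1+Hh_lA_{\tau l})=H-\log(1-\gamma\nu(\tau)).
\]
Take $f_l(\tau)=-\log(Hh_lA_{\tau l})$. This is quadratic in $\tau$, and the last display says that $W_L=e^{-H}$.

The quantity $\log(W_{l-1}/W_l)$ equals $\log(1+Hh_lA_{\tau l})$, plus $\log(1-\gamma\nu)$ when $l=1$. The extra term has magnitude at most $2H^2\le Hc_1/100$. So $\log(W_{l-1}/W_l)$ lies between $\frac34Hc_l$ and $\frac54Hc_l$. In particular all $W_l$ lie in $[e^{-H},1]$, and the bounds on their differences follow.
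\end{proof}

\subsection{The distributions}

The family is indexed by two secrets $u,u'\in\mathbb F_2^N$. We split vectors in $\mathbb F_2^N$ into $K$ blocks of $\ell$ bits, as in $a=(a_1,\dots,a_K)$.

\paragraph{Instances.}
Draw $a$ uniformly. The instance $x$ is $1/K$ times the concatenation of the one-hot encodings of the $K^2$ pairs $(a_i,a_{i'})$. Thus $\|x\|=1$ and $d=K^24^\ell$. Let $\tau$ be the number of blocks $i$ with $\ip{u_i}{a_i}=1$, so that $\tau\equiv\ip ua\pmod 2$. A polynomial in $\tau$ of degree at most two is a sum of functions of pairs of blocks. If its coefficients are $O(N)$, it therefore equals $\ip wx$ with $\|w\|=O(NK\sqrt d)$.

\paragraph{The skeleton.}
The upper part of the tree does not depend on the secrets. It consists of \emph{forks} and \emph{gates}.
\begin{itemize}
\item The top node is a fork of level $0$.
\item The children of a fork of level $l$ are two gates of level $l+1$.
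\item The children of a gate of level $l<L$ are a gate of level $l+1$ and a fork of level $l$.
\end{itemize}
The $2\cdot3^K$ gates of level $L$ are called \emph{sites}. Let $\mathcal V$ be the set of skeleton nodes other than the top, so $|\mathcal V|<4\cdot3^K$. The two subtrees below the top are the \emph{halves}.

Let $F(v)$ consist of $v$ and all nodes reached from it by descending through gates only. It contains one site if $v$ is a gate and two if $v$ is a fork. The two sites in $F(\mathrm{top})$, one in each half, are \emph{principal}. For $v\in\mathcal V$, let $\Pi_v$ be the union of the sets $F(v')$, where $v'$ ranges over $v$, its skeleton ancestors and its sibling. Then $\Pi_v$ meets the subtree of $v$ exactly in $F(v)$. It contains at most one fork of each level, hence at most $2L$ sites.

\paragraph{Labels and the tree.}
Each site $\omega$ has a \emph{marker} label, a \emph{flag} label, and \emph{literal} labels $(\omega,i,e,t)$ for $1\le i\le K$, $e\in\mathbb F_2^\ell$ and $t\in\mathbb F_2$. There is one further label $\circ$. Thus $m=2\cdot3^K(2K2^\ell+2)+1=2^{\Theta(\ell)}$ and $d\le m^2$. A literal is \emph{true} if $t=\ip{u'_i}{e}$ and \emph{false} otherwise.

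The root has the children $\circ$ and top. One child of each site is a balanced binary tree on its false literals. If the site is not principal, its other child is its marker. The \emph{store} of a site is a node whose children are its flag and a balanced binary tree on its true literals. The second child of a principal site is a balanced binary tree that joins its marker with the stores of all sites \emph{in the other half}. The whole tree is binary and has depth $O(K+\ell)=O(\log m)$.

\paragraph{Label vectors.}
Given $x$, we generate $y$ as follows. The parameters $q_v$ and $p_v(\tau)$ are set below.
\begin{enumerate}
\item Draw a bit $b$ with $\prob(b=1)=\nu(\tau)$. Thus $(a,b)$ is an LPN sample for $u$.
\item Choose a set $\Pi$ of skeleton nodes.
\begin{itemize}
\item With probability $(1-3\gamma b)/2$, take $F(\mathrm{top})$.
\item For each of the two children $v'$ of the top, with probability $\gamma b$ take $\{\mathrm{top}\}\cup F(v')$.
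\item With probability $(1-\gamma b)/2$, draw $v\in\mathcal V$ uniformly and take $\Pi_v$. Then, with probability $q_v$, declare $v$ and the sites in $F(v)$ \emph{masked}.
\end{itemize}
\item Switch on the markers of all unmasked sites in $\Pi$.
\item If a node $v$ was drawn and masked, draw $a'\in\mathbb F_2^N$ uniformly, and a bit $b'$ that \emph{agrees} with $\ip{u'}{a'}$ with probability $p_v(\tau)$. Draw $t_1,\dots,t_K\in\mathbb F_2$ uniformly subject to $\sum_it_i=b'$. For each masked site $\omega$, switch on its flag and the $K$ literals $(\omega,i,a'_i,t_i)$.
\item Independently switch on $\circ$ with probability $\pi(1-\gamma/2)$, where $\pi$ is defined below.
\end{enumerate}
At most $2L+2(K+1)+1=4K+5$ labels are positive.

From now on probabilities are conditional on $x$, and we write $\nu$ for $\nu(\tau)$. For each $v\in\mathcal V$,
\[
\prob(v\in\Pi)=(1-\gamma\nu)\mu_v
\]
with $\mu_v\in[1/(2|\mathcal V|),1]$ independent of $x$ and of the secrets. Indeed, for $v\in F(\mathrm{top})$ the three options in step~2 contribute $(1-3\gamma\nu)/2+\gamma\nu+(1-\gamma\nu)/2=1-\gamma\nu$, and other nodes occur only in the last option. Moreover, $\mu_v=\mu_{\pa(v)}$ for every gate of level at least $2$.

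For $v\in\mathcal V$ of level $l$, define
\[
(r_v(\tau),\bar r_v)=
\begin{cases}
(W_{l-1}-W_l,\;Hc_l)&\text{if $v$ is a gate},\\
(1-W_l,\;H\sum_{i\le l}c_i)&\text{if $v$ is a fork},
\end{cases}
\]
and set
\[
p_v(\tau)=\frac{r_v(\tau)}{2\bar r_v},\qquad q_v=2^{K+1}|\mathcal V|\,\mu_v\bar r_v .
\]
By Lemma~\ref{lem:product}, $p_v\in[1/4,3/4]$ and $q_v\le8\cdot6^KH<1/2$. Note that $q_v$ does not depend on $x$. By symmetry, both principal markers have marginal $\pi(1-\gamma\nu)$ for a constant $\pi\in[3/4,1]$. This is the constant used in step~5.

\subsection{The tree realizes the distribution}

We say that $v$ \emph{misses} if it is the node drawn and masked in step~2 and all literals switched on are true. A miss requires agreement, and given agreement it has probability $2^{1-K}$. Hence
\begin{equation}
\prob(v\text{ misses})=\frac{1-\gamma\nu}{2|\mathcal V|}\,q_v\,p_v\,2^{1-K}=(1-\gamma\nu)\mu_vr_v .
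\label{eq:miss}
\end{equation}

\paragraph{Nodes of the skeleton.}
Positive flags and true literals lie under the principal site of the half not containing the masked node. That site fires anyway, through its marker. A masked site therefore fires exactly when one of its false literals is on. It follows that the set of firing skeleton nodes is $\Pi$ if there is no miss, and $\Pi\setminus F(v)$ if $v$ misses. In the latter case the ancestors of $v$ still fire, because its sibling does.

Fix $v\in\mathcal V$ of level $l$. The nodes $v'$ with $v\in F(v')$ form the chain from $v$ up to the nearest fork, which is $v$ itself if $v$ is a fork. Let that fork have level $i$. All members of the chain in $\mathcal V$ have the same value of $\mu$, and their values $r_{v'}$ sum to $(W_i-W_l)+(1-W_i)=1-W_l$. This remains true if the fork is the top, as $W_0=1$. By \eqref{eq:miss},
\begin{equation}
\prob(z_v=1)=(1-\gamma\nu)\mu_vW_l=\mu_v\prod_{j=1}^l\sigma(f_j(\tau)).
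\label{eq:fire}
\end{equation}
The root and the top always fire. So, given that its parent fires, a gate of level $l$ fires with probability $\sigma(f_l(\tau))$. For the forks and for $\circ$ this conditional probability does not depend on $x$.

\paragraph{Nodes below the sites.}
Call an event \emph{proportional} if its probability is $1-\gamma\nu$ times a number independent of $x$. Since $W_L=e^{-H}$, the firing of a site is proportional by \eqref{eq:fire}. We show the same for every node below a site, so that its conditional probability is independent of $x$.

A true literal is on only together with its flag. Thus, outside the trees of literals, firing is determined by markers and flags. In the last option of step~2, which has probability $(1-\gamma\nu)/2$, their joint law does not depend on $x$. In the other options only principal markers are on, each with total probability $(1-\gamma\nu)/2$, and no node below a site contains both. So the firing of each such node is proportional.

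Now consider a node in a tree of literals of a site $\omega$. Given that $\omega$ is masked, and given whether there is agreement, the law of its positive literals depends neither on $x$ nor on the masked node. The event that $\omega$ is masked is proportional. The event that $\omega$ is masked with agreement has probability
\[
2^{K-1}\prob(\omega\in\Pi,\ z_\omega=0)=2^{K-1}(1-\gamma\nu)\mu_\omega(1-e^{-H}),
\]
so it is proportional too. Hence so is masking without agreement, and so is the firing of the node.

\paragraph{The weights.}
Every possible outcome of steps 1--5 has probability at least $2^{-O(N)}$, because $K\log K=O(N)$. A conditional probability that does not depend on $x$ is therefore either $1$, or $\sigma(f)$ with $|f|=O(N)$. All remaining scores are the polynomials $f_l$. Thus \eqref{eq:model} holds at every node, with $B=O(NK\sqrt d)=O(m^2)$.

\subsection{The lower bounds}

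The principal markers have marginal $\pi(1-\gamma\nu)$, the label $\circ$ has marginal $\pi(1-\gamma/2)$, and every other label has marginal at most $1/2$. So $\circ$ is the best label exactly when $\ip ua=1$. Turn a top-$1$ predictor into a guess for $\ip ua$ by guessing $1$ when it outputs $\circ$. A wrong guess costs regret at least $\gamma/6$. Choose $C$ so that $K^{-CK}\le\gamma/48$. The learner's guess is then wrong with probability at most $1/8$.

Let $\mathcal D_{u,u'}$ be the distribution constructed above. Obtain $\mathcal D_u$ from it by making $b'$ an independent uniform bit, and obtain $\mathcal D_0$ by also making $b$ an independent uniform bit. The secret $u'$ enters the sampling only through $b'$, and $u$ only through $b$ and $b'$. Hence $\mathcal D_u$ does not depend on $u'$, and $\mathcal D_0$ depends on neither secret.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(i)]
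Fix a query. The difference between its expectations under $\mathcal D_u$ and $\mathcal D_0$ has the form $\E_a[(-1)^{\ip ua}\psi(a)]$, where $|\psi|\le1$ and $\psi$ does not depend on $u$. By Parseval's identity, its magnitude exceeds $\theta/2$ for at most $4/\theta^2$ values of $u$. For fixed $u$, the difference between $\mathcal D_{u,u'}$ and $\mathcal D_u$ has the same form in $u'$ and $a'$.

Fix the learner's coins and answer every query according to $\mathcal D_0$. For uniform secrets, all answers are valid except with probability $8Q\theta^{-2}2^{-N}$. The resulting guess does not depend on the secrets. By Parseval's identity again, it has error at most $1/4$ for at most four values of $u$.

Now use the oracle that answers according to $\mathcal D_0$ whenever this is valid, and truthfully otherwise. By Markov's inequality, the learner attains error at most $1/4$ with probability at least $1/2$. Therefore $(8Q\theta^{-2}+4)2^{-N}\ge1/2$.
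\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(ii)]
We may assume $T\le2^N$, since otherwise exhaustive search suffices. Consider the following test, in which the learner is stopped after time $T$. Train the learner, draw a fresh pair $(a,b)$, and accept if the guess at $a$ equals $b$. Under $\mathcal D_{u,u'}$ the test accepts with probability at least $\frac34-\frac12\cdot\frac18=\frac{11}{16}$. Under $\mathcal D_0$ it accepts with probability $\frac12$. For uniform secrets, it therefore distinguishes one of the pairs $(\mathcal D_{u,u'},\mathcal D_u)$ and $(\mathcal D_u,\mathcal D_0)$ with advantage at least $3/32$.

Either pair can be simulated from an $\mathrm{LPN}_N$ source. For the second pair, use the samples of the source as $(a,b)$. For the first pair, choose $u$ ourselves, so that $\tau$ is known. In step~4, take $(a',b')$ from the source and flip $b'$ with probability $\frac32-2p_v(\tau)\in[0,1]$. A noisy parity then agrees with probability $p_v(\tau)$, and a uniform bit stays uniform.

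Neither simulation needs the placement of the literals in the tree. Each takes $\mathrm{poly}(m)$ time per example. Rounding all probabilities to $O(N)$ bits changes the advantage by less than $1/100$, which leaves at least $1/12$.
\end{proof}

\end{document}
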